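\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\alt}{alt}
\newcommand{\R}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Sph}{{\mathbb S}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\PP}{{\mathcal P}}
\newcommand{\e}{\,\mathrm{e}}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\TT}{\mathsf{T}}

\begin{document}

\begin{frontmatter}

\title{Degrees of freedom of a non-stationary convolution model with
positive local spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A band-limited stationary random field with a positive spectrum has as many
degrees of freedom as it has spectral modes, $n$. A non-stationary convolution
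model proposed for ensemble Kalman filtering replaces the spectrum with local
spectra that are positive at every point. We ask how large a covariance rank
this guarantees. The answer depends on the domain. On the sphere, the rank
exceeds $n/8$ on every region of positive area, with no assumption on the
magnitude or regularity of the local spectra. On the circle, no fixed fraction
of $n$ is guaranteed: smooth positive local spectra can yield rank
$O(n^{3/4})$. On a regular circular grid of $n$ points, the least possible rank
is of exact order $\sqrt n$ whenever $n$ has a divisor of that order. The bound
on the sphere is proved by degenerating the model under complex rotations and
counting sign changes. The models on the circle are explicit.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec_intro}

The analysis step of a Kalman filter can correct the forecast only within the
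range of the prior covariance matrix. A sample covariance matrix computed from
a small ensemble has a low-dimensional range, and enlarging it is one of the
purposes of covariance regularization.

\citet{TS} regularize the ensemble Kalman filter by fitting a spatial model to
the ensemble. Their Locally Stationary Convolution Model is defined on the
sphere and on the circle. It is specified by {\em local spectra}, which vary in
space and are constrained to be strictly positive. In the stationary case,
positivity makes the rank of the covariance equal to the number of spectral
modes. We study how much of this rank must survive when the spectra are allowed
to vary.

\subsection{Related work}
\label{sec_related}

The following lines of work bear on the question or supply tools for it.
\begin{enumerate}
\item
For isotropic fields on spheres, non-degeneracy is decided by which spectral
coefficients are positive \citep{XuCheney,Chen}. The rank of isotropic
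covariance matrices on spherical grids was examined by \citet{Bilbao}. These
results use the linear independence of spherical harmonics, which can be lost
once each degree is multiplied by its own function of location.

\item
Location-dependent spectra go back to \citet{Priestley}, and
location-dependent convolution kernels to \citet{Higdon}. For the model studied
here, \citet{TS} prove non-negative definiteness, which does not bound the rank
from below. The immediate bound on the sphere comes from the highest degree
alone and is of the order of the square root of the number of modes. We know of
no better bound for general positive local spectra.

\item
On a circular grid, our question concerns the {\em phase rank} \citep{Goucha}
of the Fourier matrix, that is, the least rank obtainable by changing the
moduli of its entries. The real counterpart is the sign rank, for which
\citet{Forster} proved a spectral lower bound. His argument carries over to
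complex phases, and we claim no novelty for that step. The matching
construction in section \ref{sec_grid} has to reproduce every phase exactly.

\item
\citet{DAngelo} and \citet{LeblPeters} bounded the degree of a polynomial that
is constant on a line by a linear function of its number of monomials, under
positivity or indecomposability assumptions. They did so by counting sign
changes in a Newton diagram. We adapt this idea to a three-term recurrence
behind the associated Legendre functions.

\item
Our constructions on the circle use three classical devices: the fact that a
Wigner function is real \citep[e.g.][Chapter 4]{Groechenig}, the index
splitting of the fast Fourier transform \citep{Cooley}, and thin additive bases
of an interval of integers \citep{Rohrbach}.
\end{enumerate}

\subsection{Motivation and contributions}
\label{sec_contrib}

In the filter of \citet{TS}, a neural network produces the local spectra at
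each grid point separately. Positivity of the output is easy to enforce,
whereas its variation between points is harder to control. It is therefore
useful to know what follows from positivity alone. The circle also serves in
that study as an inexpensive substitute for the sphere, so it matters whether
the two domains behave alike. With respect to rank, they do not.

With $n$ denoting the number of modes, our results are:
\begin{itemize}
\item
A lower bound of $n/8$ for the rank on the sphere, valid on every region of
positive area and for arbitrary positive local spectra. This is the main
result.
\item
Smooth positive local spectra on the circle for which the rank is
$O(n^{3/4})$, although all wavenumbers carry comparable variance.
\item
The exact order, $\sqrt n$, of the least rank on circular grids whose size has
a divisor of order $\sqrt n$. These include all powers of two.
\end{itemize}

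Section \ref{sec_model} recalls the model. Sections \ref{sec_sphere} and
\ref{sec_circle} present the results for the two domains, and section
\ref{sec_anls} relates them to the analysis step. The proofs are given in the
Appendices.

\section{Background on the spatial model}
\label{sec_model}

Let $L$ be the bandwidth. On the sphere $\Sph^2$, convolving white noise with a
locally isotropic kernel gives the field
\begin{equation}
\label{xi_S2}
\xi(x)=\sum_{\ell=0}^{L}\sum_{m=-\ell}^{\ell}
   \sigma_\ell(x)\,\widetilde\alpha_{\ell m}\,Y_{\ell m}(x),
\qquad n=(L+1)^2 .
\end{equation}
Here $Y_{\ell m}$ are the spherical harmonics, $\widetilde\alpha_{\ell m}$ are
the uncorrelated unit-variance spectral coefficients of the noise, and the real
functions $\sigma_\ell$ are called {\em spectral functions}. The local spectrum
at $x$ is $\sigma_\ell^2(x)$. On the circle $\Sph^1$, the model is
\begin{equation}
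\label{xi_S1}
\xi(x)=\sum_{\ell=-L}^{L}\sigma_\ell(x)\,\widetilde\alpha_\ell\e^{\ii\ell x},
\qquad \sigma_{-\ell}=\sigma_\ell,\qquad n=2L+1 .
\end{equation}
The {\em grid model} is Eq.~(\ref{xi_S1}) with $x$ restricted to the points
$x_j=2\pi j/n$, $0\le j<n$, and with $\ell$ running over all residues modulo
$n$. In this case $n$ may be even or odd.

We call a model {\em positive} if $\sigma_\ell(x)>0$ for all $\ell$ and $x$.
This is the positive-definite-kernel constraint of \citet{TS}. Their two
smoothness constraints are considered in section \ref{sec_locsta}.

\begin{definition}
\label{def_rank}
Let $B$ be the covariance function of $\xi$. Its rank on a set $D$, denoted
$\rank_D B$, is the largest rank of a matrix $\{B(y_i,y_j)\}$ formed from
finitely many points of $D$. The subscript is omitted when $D$ is the whole
domain.
\end{definition}

Each such matrix equals $\boldsymbol\Phi\boldsymbol\Phi^*$, where the columns
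of $\boldsymbol\Phi$ hold the values of the {\em modulated modes}
$\sigma_\ell Y_{\ell m}$ or $\sigma_\ell\e^{\ii\ell x}$. Thus $\rank_D B$ is
the dimension of the complex linear span of the modulated modes on $D$. On the
sphere,
\begin{equation}
\label{rank_S2}
\rank_D B=\dim\,(\sigma_0\HH_0+\sigma_1\HH_1+\dots+\sigma_L\HH_L)\big|_D,
\end{equation}
where $\HH_\ell$ is the space of complex spherical harmonics of degree $\ell$.

\section{Rank on the sphere}
\label{sec_sphere}

We state the lower bound, outline its proof, and then show by examples that
some loss of rank does occur.

\subsection{A lower bound proportional to the number of modes}

\begin{proposition}
\label{prop_sphere}
Let $D\subset\Sph^2$ have positive area, and let $\sigma_0,\dots,\sigma_L$ be
arbitrary functions without zeros in $D$. Then
\begin{equation}
\label{bound_S2}
\rank_D B\ \ge\ \frac{(L+1)(L+2)}{8}\ >\ \frac n8 .
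\end{equation}
More generally, this holds for any set $D$ with the following property: every
polynomial of degree at most $L(L+1)/2$ that vanishes on $D$ vanishes on
$\Sph^2$.
\end{proposition}

The spectral functions need not be continuous or bounded, and the region may be
arbitrarily small. The last sentence of the proposition covers sufficiently
fine grids.

\subsection{Strategy of the proof}

The proof, given in \ref{App_sphere}, has three stages.
\begin{enumerate}
\item
Linear relations among the modulated modes are linear equations for the vector
$(\sigma_\ell(x))_\ell$, with coefficients that are polynomial in $x$. Hence
the spectral functions can be replaced with non-zero polynomials without
raising the rank.
\item
Complex rotations act on tuples of polynomials and preserve the rank. A
fixed-point theorem then reduces the problem to
$\sigma_\ell=(x_1+\ii x_2)^{k_\ell}$, where $x_1,x_2$ are Cartesian
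coordinates and the exponents $k_\ell$ are unknown.
\item
For any exponents, the modulated modes with $m\le0$ and $\ell\equiv L$ modulo
$4$ are linearly independent. This is shown by counting sign changes, see
\ref{App_signs}.
\end{enumerate}

It is the third stage that has no analog on the circle. There the reduced model
has the modes $\e^{\ii(k_\ell\pm\ell)x}$, and different degrees can share these
exponentials. A set of $O(\sqrt L)$ integers already has all of
$0,2,\dots,2L$ among its differences.

\subsection{Examples of rank loss}
\label{sec_examples}

Let $z$ be the sine of latitude. On the hemisphere $z>0$, take
$\sigma_\ell=z^{L-\ell}$. Each modulated mode is then the restriction of a
homogeneous polynomial of degree $L$ in three variables, so the rank is at most
$(L+1)(L+2)/2$. Therefore the denominator $8$ in Eq.~(\ref{bound_S2}) cannot be
replaced with a number below $2$.

A positive model can also be rank deficient on the whole sphere. Let $L\ge4$
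and $(h_1,h_2,h_3,h_4)=(P_1,-P_2,-P_3,-P_4)$, where $P_\ell(z)$ are the
Legendre polynomials. These four functions are positive for $z>0$, $z^2<1/3$,
$z<-\sqrt{3/5}$, and $1/3\le z^2\le3/5$, respectively. Thus $\max_\ell h_\ell$
has a positive minimum on $[-1,1]$. Put $\sigma_\ell=\exp(Ah_\ell)$ for
$1\le\ell\le4$. For large $A$, the function
$\sigma_0=\sum_{\ell=1}^4\sigma_\ell h_\ell$ is positive, and its definition is
a linear relation among the modulated modes.

\section{Rank on the circle}
\label{sec_circle}

We begin with the grid model, where the order of the least rank can be
determined. We then turn to the space-continuous model and to the smoothness
constraints.

\subsection{The grid model}
\label{sec_grid}

\begin{proposition}
\label{prop_grid}
Every positive grid model has $\rank B\ge\sqrt n$. For every factorization
$n=RS$, there is a positive grid model with
\begin{equation}
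\label{bound_grid}
\rank B\le 6R+2S-6 .
\end{equation}
In particular, if $n$ is a square or a power of two, the least rank lies
between $\sqrt n$ and $8\sqrt n$.
\end{proposition}

The proof is in \ref{App_grid}. For the 120-point grid used by \citet{TS}, the
choice $R=6$, $S=20$ gives a positive model of rank at most $70$.

\subsection{The space-continuous model}

The preceding construction relies on aliasing, so by itself it does not
separate the circle from the sphere. The next one does. To describe its
regularity, let $\|\cdot\|$ be the norm in $L^2(\Sph^1)$, put
$V=\sum_\ell\|\sigma_\ell\|^2$, and define
\begin{equation}
\label{scales}
\frac1{\lambda^2}=\frac1V\sum_{\ell=-L}^L\ell^2\|\sigma_\ell\|^2,\quad
\frac1{\Lambda^2}=\frac1V\sum_{\ell=-L}^L\|\sigma_\ell'\|^2,\quad
\Delta=\frac1V\sum_{\ell=-L}^{L-1}\|\sigma_{\ell+1}-\sigma_\ell\|^2 .
\end{equation}
Here $\lambda$ is the micro-scale of the mean spectrum, $\Lambda$ is the
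non-stationarity length, and $\Delta$ measures roughness in wavenumber.

\begin{proposition}
\label{prop_circle}
Every positive model Eq.~(\ref{xi_S1}) has $\rank B\ge\sqrt n$. For every
$L\ge1$, there is a positive model with infinitely differentiable spectral
functions such that
\begin{equation}
\label{bound_S1}
\rank B\le 64\left\lceil\Bigl(\frac{L+1}4\Bigr)^{1/4}\right\rceil^{3}
 =O(n^{3/4}).
\end{equation}
With an absolute constant $C$, this model also satisfies
\begin{equation}
\label{regularity}
\max_\ell\|\sigma_\ell\|\le C\min_\ell\|\sigma_\ell\|,\qquad
\frac\lambda\Lambda\le\frac C{\sqrt n},\qquad
\Delta\le\frac C{\sqrt n}.
\end{equation}
\end{proposition}

The proof is in \ref{App_circle}. Restricting the model with
$L=\lfloor n/2\rfloor$ to the grid gives rank $O(n^{3/4})$ for every grid size
$n$, including primes.

\subsection{Local stationarity and smoothness of local spectra}
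\label{sec_locsta}

\citet{TS} treat the spectral functions as a stationary random process.
Rotating our model through a uniformly distributed angle puts it in that form
and leaves the rank of the conditional covariance unchanged. Their
non-stationarity length then coincides with $\Lambda$. Thus
Eq.~(\ref{regularity}) says that the model is locally stationary, with
$\lambda$ as the process length scale, and that its spectra are smooth in the
mean-square sense.

Other mean-square versions of these constraints can be accommodated as follows.
Replace $\sigma_\ell$ for $|\ell|\le n^{3/4}$ with the spectral functions of
any smooth positive model of that bandwidth, and multiply the remaining
$\sigma_\ell$ by a small positive constant. The rank is still $O(n^{3/4})$. As
the constant tends to zero, the spectral functions and their derivatives
converge to those of the chosen model.

\section{Implications for the analysis step}
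\label{sec_anls}

Suppose that an analysis on the $n$-point grid uses a fixed prior covariance
matrix of rank $r$. The component of the forecast error orthogonal to the range
of this matrix passes into the analysis unchanged. If the actual forecast error
is white with unit variance, the grid-averaged mean-square analysis error is
therefore at least $1-r/n$, however good the observations are. For the models
of section \ref{sec_circle} with $r=O(n^{3/4})$, this bound tends to one.

Such a loss requires a large contrast in the local spectra. The next statement
follows from the standard trace and Kantorovich inequalities, see
\ref{App_contrast}.

\begin{proposition}
\label{prop_contrast}
On the sphere, the circle, or the circular grid, let
$\sigma_\ell(x)=a_\ell\, b(x)\,\tau_\ell(x)$, where $a_\ell>0$, $b(x)>0$, and
the measurable functions $\tau_\ell$ take values in $[1,\kappa]$. Then
$\rank B\ge 4\kappa n/(1+\kappa)^2$.
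\end{proposition}

So, on the circle, a fixed fraction of the rank can be secured by bounding the
departure of the estimated spectra from a separable reference. On the sphere,
Proposition \ref{prop_sphere} is the stronger of the two bounds as soon as
$\kappa\ge30$.

\section{Discussion and conclusions}
\label{sec_conclu}

We asked how many degrees of freedom positive local spectra guarantee. On the
sphere, they guarantee a fixed fraction of the number of modes. All $2\ell+1$
harmonics of degree $\ell$ share a single spectral function, and this limits
how far the modulated spaces of different degrees can overlap. On the circle, a
spectral function is shared by only two modes, and the surviving fraction can
tend to zero. In this respect the circle is not a faithful substitute for the
sphere.

These are worst-case statements about exact rank. They do not imply that a
fitted model is typically singular, and they do not bound the non-zero
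eigenvalues from below.

Three questions remain unresolved. The best constant in Proposition
\ref{prop_sphere} lies between $1/8$ and $1/2$. The proposition does not cover
spherical grids with only $O(n)$ points, such as the latitude-longitude grid of
\citet{TS}. Finally, on the continuous circle and on grids of prime size, we
have located the growth exponent of the least rank only between $1/2$ and
$3/4$.

\appendix

\section{Linear independence by counting sign changes}
\label{App_signs}

Here we prove the one-variable statement on which Proposition
\ref{prop_sphere} rests. The counting argument follows the idea of
\citet{DAngelo} and \citet[Theorem 2.4]{LeblPeters}. We give it in full because
our recurrence has variable coefficients.

For a finitely supported real sequence $v=(v_i)_{i\in\Z}$, let $\alt(v)$ be the
greatest length of a subsequence of non-zero entries with alternating signs.
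Thus $\alt(0)=0$. By a {\em difference operator} we mean a map
$(\mathcal Dv)_i=\mu_iv_i-\nu_iv_{i-1}$ with all $\mu_i,\nu_i>0$.

\begin{lemma}
\label{lem_sweep}
Let $v^1,\dots,v^h$ be non-zero finitely supported sequences, and let
$v^{h+1}=0$. Suppose that for each $t\le h$ there is a difference operator
$\mathcal D_t$ such that $v^{t+1}$ or $-v^{t+1}$ has the same signs
($+$, $-$, or $0$) as $\mathcal D_tv^t$ at all but at most $k_t$ positions.
Then $h+1\le2(k_1+\dots+k_h)$.
\end{lemma}

\begin{proof}
Let $v\ne0$. Its non-zero entries form $\alt(v)$ maximal runs of constant sign.
If $i$ is the first position of a run, then $v_{i-1}$ is zero or has the
opposite sign, so $(\mathcal Dv)_i$ has the sign of the run. Just after the
last non-zero entry of $v$, the sign of $\mathcal Dv$ is opposite to that of
the last run. Hence $\alt(\mathcal Dv)\ge\alt(v)+1$.

Altering one entry lowers $\alt$ by at most two. Therefore
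$\alt(v^{t+1})\ge\alt(v^t)+1-2k_t$. Sum over $t$ and use $\alt(v^1)\ge1$.
\end{proof}

\begin{lemma}
\label{lem_indep}
Let $I$ be a finite set of non-negative integers, any two of which differ by at
least $4$. For each $\ell\in I$, let $0\le j_\ell\le\ell$. Then the polynomials
$\partial^{j_\ell}(z^2-1)^\ell$, $\ell\in I$, are linearly independent. Here
$\partial={\rm d}/{\rm d}z$.
\end{lemma}

\begin{proof}
Write $u=z^2-1$ and suppose that there is a non-trivial relation. We may take
its coefficients to be real. Since $\partial^ju^\ell$ has the parity of $j$, we
may also assume that all $j_\ell$ in the relation have the same parity. If they
are odd, integrate once. The constant of integration is zero, because
$\partial^{j_\ell-1}u^\ell$ vanishes at $z=1$. So we may assume that all
$j_\ell$ are even.

{\em The recurrence.}
For integers $a,b\ge0$, put $F_{a,b}=\partial^{2a}u^{2a+b}$. Our relation has
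the form $\sum c_{a,b}F_{a,b}=0$. Passing to a subset of its terms, we assume
that it is minimal, meaning that no proper subset of the support of $c$ carries
a non-trivial relation. Let $k$ be the size of this support. The $k$ values of
$\ell=2a+b$ on the support are distinct elements of $I$.

The identity
$\partial^2u^\ell=4\ell(\ell-1)u^{\ell-2}+2\ell(2\ell-1)u^{\ell-1}$, applied
with $\ell=2a+b+2$, gives
\begin{equation}
\label{recur}
F_{a+1,b}=\beta_{a,b}F_{a,b}+\gamma_{a,b}F_{a,b+1},
\qquad \beta_{a,b}>0,\quad\gamma_{a,b}>0 .
\end{equation}
Subtract multiples of these elementary relations from $c$, starting from the
largest $a$, until only terms with $a=0$ remain. The remainder is a relation
among the powers $F_{0,b}=u^b$, so it is zero. Consequently, there is a
finitely supported array $q\ne0$, vanishing outside the quadrant $a,b\ge0$,
such that
\begin{equation}
\label{cq}
c_{a,b}=(\mathcal Tq)_{a,b}:=
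\beta_{a,b}\,q_{a,b}+\gamma_{a,b-1}\,q_{a,b-1}-q_{a-1,b}
\end{equation}
on $\Z^2$. Outside the quadrant we set $\beta=\gamma=1$. Conversely,
$\mathcal T$ maps every non-zero finitely supported array on the quadrant to a
relation. That relation is non-trivial, because its highest row is the negative
of the highest row of the array, shifted up by one.

{\em Rows.}
Let $a_0$ and $a_1$ be the least and greatest $a$ for which the row
$q_{a,\cdot}$ is non-zero. No row between them is zero. Otherwise,
$\mathcal T$ would map the parts of $q$ below and above that row to two
non-trivial relations with disjoint supports and sum $c$, contrary to
minimality.

Put $v^{(a)}_b=(-1)^bq_{a,b}$. At every $b$ with $c_{a,b}=0$, Eq.~(\ref{cq})
reads
\[
v^{(a-1)}_b=\beta_{a,b}\,v^{(a)}_b-\gamma_{a,b-1}\,v^{(a)}_{b-1}.
\]
Apply Lemma \ref{lem_sweep} to $v^{(a_1)},v^{(a_1-1)},\dots,v^{(a_0)}$. The
exceptional positions are the support points of $c$ in the rows
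$a_0,\dots,a_1$. There are at most $k-1$ of them, since row $a_1+1$ of $c$ is
non-zero. Hence $a_1-a_0+1\le2k-3$. The support of $c$ lies in the rows
$a_0,\dots,a_1+1$, so the index $a$ varies on it by at most $2k-3$.

{\em Diagonals.}
Put $w^{(d)}_a=q_{a,d-a}$, and let $d_0$ and $d_1$ be the least and greatest
$d$ with $w^{(d)}\ne0$. The operator $\mathcal T$ sends the diagonal $a+b=d$
into the diagonals $d$ and $d+1$. So, by the same minimality argument, all of
$w^{(d_0)},\dots,w^{(d_1)}$ are non-zero. At every $a$ with $c_{a,d+1-a}=0$,
Eq.~(\ref{cq}) reads
\[
-\beta_{a,d+1-a}\,w^{(d+1)}_a=\gamma_{a,d-a}\,w^{(d)}_a-w^{(d)}_{a-1}.
\]
Apply Lemma \ref{lem_sweep} to $w^{(d_0)},\dots,w^{(d_1)}$. The exceptional
positions are the support points of $c$ on the diagonals $d_0+1,\dots,d_1+1$.
Again there are at most $k-1$ of them, since diagonal $d_0$ of $c$ has the
entries $\beta_{a,d_0-a}w^{(d_0)}_a$ and is non-zero. Hence $a+b$ also varies
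on the support of $c$ by at most $2k-3$.

It follows that $\ell=a+(a+b)$ varies on the support by at most $4k-6$. But
$k$ distinct elements of $I$ span a range of at least $4k-4$, a contradiction.
\end{proof}

\section{Proof of Proposition \ref{prop_sphere}: The lower bound on the sphere}
\label{App_sphere}

Let $\PP=\CC[x_1,x_2,z]/(x_1^2+x_2^2+z^2-1)$ be the ring of complex polynomials
on $\Sph^2$. A non-zero element of $\PP$ is real-analytic and so vanishes only
on a set of area zero. Hence $\PP$ is an integral domain, and every set of
positive area has the property stated in the last sentence of the proposition.
We assume only that property and write $r=\rank_DB$.

\subsection{Reduction to polynomial spectral functions}

Let $\mathcal N$ be the space of tuples
$(h_0,\dots,h_L)\in\HH_0\oplus\dots\oplus\HH_L$ with
$\sum_\ell\sigma_\ell h_\ell=0$ on $D$. By Eq.~(\ref{rank_S2}),
$\dim\mathcal N=n-r$. We may assume $r<n$. Take a basis $\{h^{(i)}\}$ of
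$\mathcal N$ and consider the linear system
\begin{equation}
\label{system}
\sum_{\ell=0}^Lh^{(i)}_\ell\,\tau_\ell=0,\qquad i=1,\dots,n-r,
\end{equation}
over the field of fractions of $\PP$.

We claim that no coordinate $\tau_k$ vanishes on all solutions. If one did, the
$k$th unit vector would lie in the row space of the system. Select rows that
form a basis of the row space, and let $g$ be a non-zero maximal minor of these
rows. The entries in column $\ell$ have degree $\ell$, so
$\deg g\le L(L+1)/2$. Cramer's rule gives $g_i\in\PP$ such that
$\sum_ig_ih^{(i)}_\ell=g\,\delta_{\ell k}$ for all $\ell$. Multiplying by
$\sigma_\ell$ and summing over $\ell$, we obtain on $D$
\[
g\,\sigma_k=\sum_ig_i\sum_\ell\sigma_\ell h^{(i)}_\ell=0 .
\]
As $\sigma_k$ has no zeros in $D$, the polynomial $g$ vanishes on $D$. This
contradicts the assumed property of $D$ and proves the claim.

A vector space over an infinite field is not a finite union of proper
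subspaces. So Eq.~(\ref{system}) has a solution with all $\tau_\ell\ne0$, and
we clear denominators to get $\tau_\ell\in\PP$. The kernel of the map
$(h_\ell)\mapsto\sum_\ell\tau_\ell h_\ell\in\PP$ contains $\mathcal N$.
Therefore
\begin{equation}
\label{rank_tau}
\dim(\tau_0\HH_0+\dots+\tau_L\HH_L)\le r .
\end{equation}

\subsection{Reduction to powers of a single function}

Choose $d$ such that all $\tau_\ell$ belong to
$\PP_d=\HH_0\oplus\dots\oplus\HH_d$. Let $Z$ be the set of all tuples of lines
$(\CC\tau_0,\dots,\CC\tau_L)$ in $\PP_d$ that satisfy Eq.~(\ref{rank_tau}).
This condition is the vanishing of minors, each of which is homogeneous in
every $\tau_\ell$. Thus $Z$ is a non-empty closed algebraic subset of a product
of projective spaces. The group $\mathrm{SO}_3(\CC)$ acts on $\PP$ by ring
automorphisms and preserves each $\HH_\ell$, so it preserves $Z$.

We use Borel's fixed-point theorem \citep[Theorem 10.4]{Borel}: a connected
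solvable linear algebraic group acting algebraically on a non-empty complex
projective variety has a fixed point. Apply it to a Borel subgroup of
$\mathrm{SO}_3(\CC)$. It gives a point of $Z$ in which every line is fixed by
this subgroup, that is, spanned by a highest-weight vector.

The spaces $\HH_k$ are irreducible representations with distinct highest
weights. For the standard choice of Borel subgroup, their highest-weight
vectors are $Y_{kk}\propto\zeta^k$, where $\zeta=x_1+\ii x_2$. So the only
fixed lines in $\PP_d$ are $\CC\zeta^k$. Consequently, there are integers
$k_\ell\ge0$ with
\begin{equation}
\label{rank_zeta}
\dim(\zeta^{k_0}\HH_0+\dots+\zeta^{k_L}\HH_L)\le r .
\end{equation}

\subsection{An independent family of modes}

Let $\varphi$ be longitude, so that $\zeta=(1-z^2)^{1/2}\e^{\ii\varphi}$. For
$0\le m\le\ell$, Rodrigues' formula shows that, away from the poles,
$Y_{\ell,-m}$ is a non-zero multiple of
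$\zeta^{-m}\partial^{\ell-m}(z^2-1)^\ell$. Let $I$ be the set of
$\ell\in\{0,\dots,L\}$ congruent to $L$ modulo $4$. The space in
Eq.~(\ref{rank_zeta}) contains the functions
\begin{equation}
\label{family}
\zeta^{k_\ell-m}\,\partial^{\ell-m}(z^2-1)^\ell,
\qquad \ell\in I,\quad 0\le m\le\ell .
\end{equation}
A linear relation among them splits according to the longitudinal wavenumber
$k_\ell-m$. For a fixed wavenumber, the power of $\zeta$ is a common factor,
and each $\ell\in I$ contributes at most one term. By Lemma \ref{lem_indep},
all coefficients vanish. So the family Eq.~(\ref{family}) is linearly
independent, and
\[
r\ \ge\ \sum_{\ell\in I}(\ell+1)\ \ge\ \frac14\sum_{\ell=0}^L(\ell+1)
 =\frac{(L+1)(L+2)}8 .
\]
The second inequality holds because the sets
$\{\ell-3,\dots,\ell\}$, $\ell\in I$, cover $\{0,\dots,L\}$. \qed

\section{A low-rank kernel with prescribed phases}
\label{App_kernel}

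Here we build the kernel used in both constructions on the circle. A function
of two groups of variables is said to have rank at most $r$ if it is a sum of
$r$ products of a function of the first group and a function of the second.
Such rank bounds add under sums and multiply under products.

\begin{lemma}
\label{lem_kernel}
Let $R,S$ be positive integers. There are real trigonometric polynomials
$\Theta_d$, $-R<d<S$, with $1/3\le\Theta_d\le5/3$ and $|\Theta_d'|\le1$, such
that the function
\begin{equation}
\label{kernel}
K(p,\theta;\,q,\theta')=
4^{-(q-p)^2}\,\Theta_{q-p}(\theta+\theta')\e^{\ii(q\theta+p\theta')}
\end{equation}
has rank at most $3R+S-3$. Here $p\in\{0,\dots,R-1\}$, $q\in\{0,\dots,S-1\}$,
and $\theta,\theta'\in\R$.
\end{lemma}

\begin{proof}
Let $g(i)=2^{-i^2}$ for integers $-R<i<S$, and let $g(i)=0$ otherwise. Define
\begin{equation}
\label{kernel_sum}
K=\sum_{k\in\Z}\bigl[g(k-2p)\e^{\ii(k-p)\theta}\bigr]
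               \bigl[g(2q-k)\e^{\ii(k-q)\theta'}\bigr].
\end{equation}
The first factor vanishes unless $1-R\le k\le2R+S-3$, which gives the rank
bound.

Put $d=q-p$ and $k=p+q+t$. The summand becomes
\[
g(d+t)\,g(d-t)\e^{\ii t(\theta+\theta')}\e^{\ii(q\theta+p\theta')}.
\]
Let $T_d=\min(R-1+d,\,S-1-d)\ge0$. The product $g(d+t)g(d-t)$ equals
$4^{-d^2}4^{-t^2}$ for $|t|\le T_d$ and is zero otherwise. In particular, it is
even in $t$ despite the truncation of $g$. So Eq.~(\ref{kernel}) holds with
\[
\Theta_d(\phi)=1+2\sum_{t=1}^{T_d}4^{-t^2}\cos t\phi .
\]
The bounds on $\Theta_d$ and $\Theta_d'$ follow from $4^{-t^2}\le4^{-t}$,
$2\sum_{t\ge1}4^{-t}=2/3$, and $2\sum_{t\ge1}t\,4^{-t}=8/9$.
\end{proof}

\section{Proof of Proposition \ref{prop_grid}: The grid model}
\label{App_grid}

\subsection{Upper bound}

Write the grid index as $j=q+Sj_1$, with $0\le q<S$ and $0\le j_1<R$, and put
$\theta'=2\pi j_1/R$. For $0\le\ell<n$, let $p$ be the remainder of $\ell$
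modulo $R$, and put $\theta=2\pi\ell/n$. Then
\[
\ell x_j=\frac{2\pi\ell q}n+\frac{2\pi\ell j_1}R\equiv q\theta+p\theta'
\pmod{2\pi}.
\]
The numbers $\tau_\ell(x_j)=4^{-(q-p)^2}\Theta_{q-p}(\theta+\theta')$ are
positive. By Lemma \ref{lem_kernel}, the matrix
$\{\tau_\ell(x_j)\e^{\ii\ell x_j}\}$ has rank at most $3R+S-3$. The matrix
$\{\tau_{-\ell}(x_j)\e^{\ii\ell x_j}\}$ has the same rank, since it is obtained
by complex conjugation and the permutation $\ell\mapsto-\ell$. Thus
$\sigma_\ell=\tau_\ell+\tau_{-\ell}$ defines a positive grid model that
satisfies Eq.~(\ref{bound_grid}).

For squares take $S=R$, and for odd powers of two take $S=2R$. In both cases
$6R+2S\le8\sqrt n$.

\subsection{Lower bound}

We follow \citet{Forster} and use his Theorem 4.1: if $n\ge r$ and any $r$ of
the vectors ${\bf u}_0,\dots,{\bf u}_{n-1}\in\R^r$ are linearly independent,
then there is an invertible real matrix ${\bf A}$ such that the unit vectors
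$\widehat{\bf u}_j={\bf Au}_j/|{\bf Au}_j|$ satisfy
$\sum_j\widehat{\bf u}_j\widehat{\bf u}_j^\TT=(n/r)\,{\bf I}$.

Let a positive grid model have rank $r$. The span of its modulated modes is
closed under complex conjugation and so has a real basis. Hence
$\sigma_\ell(x_j)\e^{\ii\ell x_j}={\bf u}_j^\TT{\bf v}_\ell$ with
${\bf u}_j\in\R^r$ and ${\bf v}_\ell\in\CC^r$.

Fix $0<\eta<\pi/2$. All these products are non-zero, so we can move the
${\bf u}_j$ into general position while changing each phase by less than
$\eta$. Apply Forster's theorem, let $\widehat{\bf v}_\ell$ be the unit vector
in the direction of $({\bf A}^\TT)^{-1}{\bf v}_\ell$, and put
$a_{j\ell}=\widehat{\bf u}_j^\TT\widehat{\bf v}_\ell$. Then $|a_{j\ell}|\le1$,
$\sum_j|a_{j\ell}|^2=n/r$, and the phase of $a_{j\ell}$ is within $\eta$ of
$\ell x_j$. Therefore
\[
{\rm Re}\sum_{j,\ell}a_{j\ell}\e^{-\ii\ell x_j}
\ \ge\ \cos\eta\sum_{j,\ell}|a_{j\ell}|^2=\frac{n^2}r\cos\eta .
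\]
The Fourier matrix has operator norm $\sqrt n$. Using this for each of the $r$
coordinates and then applying the Cauchy--Schwarz inequality, we bound the
left-hand side by
$\sqrt n\,(\sum_j|\widehat{\bf u}_j|^2)^{1/2}
(\sum_\ell|\widehat{\bf v}_\ell|^2)^{1/2}=n^{3/2}$.
Letting $\eta\to0$ gives $r\ge\sqrt n$. \qed

\section{Proof of Proposition \ref{prop_circle}: The space-continuous model}
\label{App_circle}

The lower bound follows from Proposition \ref{prop_grid} by restricting the
model to the grid of $n=2L+1$ points. It remains to construct the low-rank
model.

\subsection{The spectral functions}

Put $s=\lceil((L+1)/4)^{1/4}\rceil$, $M=s^2$, and $\delta=\pi/(2M)$. We use
Lemma \ref{lem_kernel} with $R=S=4M$, so that $S\delta=2\pi$. Since $L<4M^2$,
each $0\le\ell\le L$ has a unique expansion
\[
\ell=Mp+sc_2+c_1,\qquad 0\le p<4M,\quad 0\le c_1,c_2<s .
\]
Let $w=c_1-sc_2$, and note that $|w|<M$.

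For $0\le q<4M$, let $b_q(x)\in(-\pi,\pi]$ be the representative of
$x-q\delta$ modulo $2\pi$. Fix a smooth function $\chi\ge0$, supported in
$[-2/3,2/3]$, whose integer translates sum to one. It equals one on
$[-1/3,1/3]$, and the functions $\chi(b_q/\delta)$ form a smooth partition of
unity on the circle. Define $\sigma_{-\ell}=\sigma_\ell$ and
\begin{equation}
\label{sigma_S1}
\sigma_\ell(x)=\sum_{q=0}^{4M-1}\chi(b_q/\delta)\;4^{-(q-p)^2}\,
\Theta_{q-p}(\delta\ell+Mb_q)\,\cos(wb_q).
\end{equation}
On the support of the $q$th term, $|wb_q|\le\pi/3$, so the cosine is at least
$1/2$. Hence $\sigma_\ell$ is smooth and strictly positive.

\subsection{The rank}

Let $x\equiv q\delta+b$ modulo $2\pi$, and put $\theta=\delta\ell$ and
$\theta'=Mb$. Then $\ell x\equiv q\theta+p\theta'+(c_1+sc_2)b$. Also,
\begin{equation}
\label{two_terms}
\cos(wb)\e^{\ii(c_1+sc_2)b}
 =\tfrac12\bigl(\e^{2\ii c_1b}+\e^{2\ii sc_2b}\bigr).
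\end{equation}
Each of $c_1$ and $c_2$ takes at most $s$ values, so Eq.~(\ref{two_terms}) has
rank at most $2s$ as a function of $\ell$ and $b$. Let $G(\ell;q,b)$ be its
product with $K(p,\delta\ell;\,q,Mb)$. By Lemma \ref{lem_kernel},
$G=\sum_kU_k(\ell)V_k(q,b)$ with at most $2s\cdot16M=32s^3$ terms. For
$0\le\ell\le L$, Eq.~(\ref{sigma_S1}) now gives
\[
\sigma_\ell(x)\e^{\ii\ell x}=\sum_q\chi(b_q/\delta)\,G(\ell;q,b_q)
=\sum_kU_k(\ell)\sum_q\chi(b_q/\delta)\,V_k(q,b_q).
\]
The inner sums depend on $x$ but not on $\ell$. So the modulated modes with
$\ell\ge0$ span a space of dimension at most $32s^3$. The other modes are their
complex conjugates, and Eq.~(\ref{bound_S1}) follows.

\subsection{The length scales}

All implied constants below are absolute, and $M\asymp\sqrt L\asymp\sqrt n$.
The $q$th term of Eq.~(\ref{sigma_S1}) is supported on an arc of length
$O(1/M)$. It is $O(4^{-(q-p)^2})$, and its derivative is $O(M\,4^{-(q-p)^2})$.
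On the arc $|b_p|\le\delta/3$ we have $\sigma_\ell\ge1/6$. Thus, uniformly in
$\ell$,
\[
\|\sigma_\ell\|^2\asymp1/M,\qquad\|\sigma_\ell'\|^2=O(M).
\]
This proves the first inequality in Eq.~(\ref{regularity}) and shows that
$V\asymp L/M$, $\lambda\asymp1/L$, and $1/\Lambda=O(M)$. The second inequality
follows.

For the third, it suffices by symmetry to consider $0\le\ell<L$. Suppose that
$\ell$ and $\ell+1$ have the same $p$. Passing from one to the other changes
the argument of $\Theta_{q-p}$ by $\delta$ and changes $w$ by less than $2s$.
The argument of the cosine therefore changes by $O(s/M)=O(M^{-1/2})$, and
$\|\sigma_{\ell+1}-\sigma_\ell\|^2=O(M^{-2})$. The value of $p$ changes at no
more than $L/M$ values of $\ell$, and for these
$\|\sigma_{\ell+1}-\sigma_\ell\|^2=O(1/M)$. The total is $O(L/M^2)$, so
$\Delta=O(1/M)$. \qed

\section{Proof of Proposition \ref{prop_contrast}: Bounded contrast}
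\label{App_contrast}

The factors $a_\ell$ and $b(x)$ do not affect the rank $r$, so we take
$\sigma_\ell=\tau_\ell$. Let $Y_1,\dots,Y_n$ be the modes, normalized in $L^2$
of the domain, and let $\tau_\nu$ be the spectral function attached to $Y_\nu$.
Put $m_k=n^{-1}\sum_\nu\langle\tau_\nu^kY_\nu,Y_\nu\rangle$ for $k=1,2$. Let
$\Pi$ be the orthogonal projector onto the span of the modulated modes.
Bessel's inequality gives $\sum_\nu\|\Pi Y_\nu\|^2\le r$, whence
\[
nm_1=\sum_\nu\langle\tau_\nu Y_\nu,\Pi Y_\nu\rangle\le\sqrt{nm_2\,r}.
\]
From $(\tau_\nu-1)(\kappa-\tau_\nu)\ge0$ we get
$(1+\kappa)m_1\ge m_2+\kappa\ge2\sqrt{\kappa m_2}$. Therefore
$r\ge nm_1^2/m_2\ge4\kappa n/(1+\kappa)^2$. \qed

\end{document}
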